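\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Attaining the Optimal Asymptotic Noise Gain of Unknown\\
Switched Linear Systems up to a Small Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers discrete-time switched linear systems whose modes, switching signal, dwell time and noise level are unknown. Liu et al.\ obtained input-to-state practical stability (ISpS) for controllable modes, small noise and sufficiently slow switching. We construct a single controller that achieves ISpS for bounded noise of any size and has an asymptotically optimal noise gain. Its ultimate bound on the measured output matches the worst-case bound of any given controller that knows the modes, the dwell time and the noise level, though not the switching signal, and keeps all signals bounded. The match holds up to an offset that is independent of the noise level and proportional to a free design parameter. We assume that the mode set is bounded, that one such model-based controller exists, and that the state is measured or can be reconstructed from a finite window of data. Two scalar examples show that, in this generality, the offset must depend on the plant and the linear gain cannot hold during the transient. The controller is an exhaustive search, and its computational cost and transient bounds are very large.
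\end{abstract}

\section{Introduction}

A feedback controller is judged by whether it stabilizes the plant and by how well it attenuates disturbances. When a model is available, both questions can be addressed at the design stage. When the controller has to be learned from closed-loop data, the second becomes much harder. A large output may be caused by a poor controller, by strong noise, or by a change in the dynamics, and the data need not tell these apart. All three causes are present in switched systems with unknown modes.

Data-driven work on such systems has concentrated on stability. \citet{rotulo} solve a semi-definite program (SDP) at every step and obtain stability from noise-free data under slow switching. \citet{eising} allow noise and prove practical stability under average dwell-time and activation-time conditions, given informative offline data for every mode and a noise bound. \citet{liu} need offline data for only one mode. Their main result, Theorem 3.2, states ISpS for finitely many controllable modes when the noise is below a plant-dependent threshold and the dwell time is above another. In adaptive control, stability under slow or infrequent parameter changes is known when one is given a finite family of candidate controllers \citep{battistelli} or a bounded parameter set \citep{shahab,yu,bartos}. None of these results shows that the ultimate bound is close to the best possible one.

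Optimality under worst-case noise has been studied mainly for time-invariant plants. The closest work is that of \citet{sokolov08,sokolov18}. For special classes of such plants, he obtains nearly optimal steady-state performance with an unknown noise bound by selecting, among the models consistent with the data, one that promises the best performance. \citet{ho21} give finite-mistake guarantees over known compact model classes, \citet{rantzer} bounds the $\ell_2$ gain for a known finite set of plants, and \citet{ho26} finds the exact minimax peak for a scalar plant with a pole in a known interval. For switched systems, robust performance has been optimized when the modes are known; see, e.g., \citet{ninite}.

Our goal is to strengthen the theorem of \citet{liu} from stability to optimal attenuation, and to remove its restriction on the size of the noise. The controller does not know which bound is attainable. It therefore tests finite descriptions of the plant, in an order determined by the bound that each one promises, and discards a description when the data contradict it. The contributions are as follows.
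\begin{itemize}
\item[c1)] We design a controller that knows only the numbers of inputs and outputs. For a bounded mode set and a measured or reconstructible state, it achieves ISpS for all bounded noise whenever some model-based controller keeps the state and input bounded. This covers the setting of \citet{liu}, without their two thresholds and without offline data.
\item[c2)] If such a model-based controller has worst-case asymptotic gain $\gamma$, then our output satisfies $\|y(k)\|\le\gamma\|d\|_\infty+\delta\varphi(G_*)$ at all but finitely many instants. Here $\delta>0$ is a design parameter, $\varphi$ is a chosen function that may tend to infinity arbitrarily slowly, and $G_*$ is an explicit integer determined by the plant and that controller.
\item[c3)] We show that no deterministic controller gives c2) on this class with a bounded $\varphi$, and that none gives c1) with a linear ISpS gain.
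\end{itemize}

The design combines several known ideas. These are search through a list of controllers \citep{martensson,fu}, falsification by data \citep{safonov}, Sokolov's optimistic selection, a complexity penalty as in structural risk minimization \citep{vapnik}, zooming quantizers \citep{brockett}, finite-state approximation \citep{tarraf}, and games of imperfect information \citep{reif,chatterjee}.

\emph{Notation:} We write $\N=\{0,1,\dots\}$ and $\N_+=\N\setminus\{0\}$. The Euclidean and spectral norms are both written $\|\cdot\|$. For a sequence $d$, let $\|d\|_\infty=\sup_j\|d(j)\|$ and $\|d_k\|_\infty=\max_{j<k}\|d(j)\|$, with $\|d_0\|_\infty=0$. For $G\in\N_+$, the map $q_G$ rounds each coordinate of a vector toward zero to a multiple of $1/G$. If $v$ has at most $G$ coordinates, then
\begin{equation}\label{eq:round}
\|q_G(v)\|\le\|v\|,\qquad \|v-q_G(v)\|\le1 .
\end{equation}
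All controllers are deterministic and causal, that is, $u(k)=\kappa(y(0),\dots,y(k))$ for some map $\kappa$.

\section{Preliminaries and Problem Formulation}

We first recall a fact about finite games, and then define the plant and the performance benchmark.

\subsection{Games on finite graphs}

In a \emph{co-B\"uchi game}, a controller and an opponent move a token along the edges of a finite directed graph without dead ends. Each vertex belongs to one player, who chooses the next edge. Some vertices are marked bad, and the controller wins if bad vertices are visited only finitely often. A strategy is \emph{positional} if its choice depends only on the current vertex. The following is the case of two priorities in the positional determinacy theorem for parity games; see \citet{zielonka}.

\begin{lemma}\label{lem:cobuchi}
It is decidable whether the controller has a winning strategy from a given vertex of a co-B\"uchi game. If it has one, a positional winning strategy exists and can be computed.
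\end{lemma}

\subsection{Switched system and performance benchmark}

The plant is
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+d(k),\qquad y(k)=[I_{n_y}\ \ 0]\,x(k),
\end{equation}
with $x(k)\in\R^{n_x}$, $u(k)\in\R^{n_u}$, $1\le n_y\le n_x$, and $\sigma:\N\to\mathcal M$. The index set $\mathcal M$ may be infinite. State feedback, as in \citet{liu}, is the case $n_y=n_x$.

A \emph{switching instant} of a sequence $\sigma$ is an index $k\ge1$ with $\sigma(k)\ne\sigma(k-1)$. For $\tau\in\N_+\cup\{\infty\}$ and $N\in\N_+$, a finite or infinite sequence is \emph{$(\tau,N)$-slow} if every interval $[k',k'']$ contains at most $N+(k''-k')/\tau$ switching instants. This is the average dwell-time condition of \citet{hespanha}. The case $N=1$ is the usual dwell time $\tau$, the case $\tau=1$ is arbitrary switching, and $\tau=\infty$ allows at most $N$ switches in total. Slowness is preserved by deleting an initial segment, by applying a map to the values, and by extending a finite sequence with its last value.

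\begin{assumption}[Unknown plant]\label{as:plant}
There are $L\ge0$ and $\tau,N\in\N_+$ such that $\|A_i\|,\|B_i\|\le L$ for all $i\in\mathcal M$ and $\sigma$ is $(\tau,N)$-slow. The disturbance is bounded. The designer knows only $n_u$ and $n_y$.
\end{assumption}

\begin{assumption}[Reconstructibility]\label{as:rec}
There is an unknown $\ell\in\N_+$ such that every trajectory of \eqref{eq:sys} with a $(\tau,N)$-slow switching signal satisfies
\[
\|x(k)\|\le\ell\max_{k-\ell\le j<k}\max\{\|y(j+1)\|,\|u(j)\|,\|d(j)\|\},\qquad k\ge\ell .
\]
\end{assumption}

Under state feedback, Assumption \ref{as:rec} always holds with $\ell=1$.

\begin{definition}[Comparator]\label{def:comp}
Let $1\le\gamma\le\Gamma<\infty$. A controller is a \emph{$(\gamma,\Gamma)$-comparator} if, for $x(0)=0$, every $(\tau,N)$-slow $\sigma$ and every $d$ with $\|d\|_\infty\le1$, it yields
\[
\sup_k\max\{\|x(k)\|,\|u(k)\|\}\le\Gamma,\qquad \limsup_{k\to\infty}\|y(k)\|\le\gamma .
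\]
The \emph{optimal asymptotic gain} $\gamma^*$ is the infimum of $\gamma$ over all comparators.
\end{definition}

A comparator may be nonlinear and discontinuous, may have unlimited memory, and may be tailored to the modes, to $(\tau,N)$ and to the noise bound. It does not observe $\sigma$. Requiring $\gamma\ge1$ loses nothing, since the disturbance can force $\|y(k+1)\|\ge1$ at every step.

\begin{assumption}[Solvability with a model]\label{as:comp}
A comparator exists.
\end{assumption}

This assumption is necessary for any uniform bound on the state and input. The next lemma, proved in Appendix \ref{app:exist}, shows that it holds in the standard settings.

\begin{lemma}\label{lem:exist}
Let $\mathcal M$ be finite and $N\in\N_+$. Assumptions \ref{as:rec} and \ref{as:comp} hold in each of the following cases:
\begin{itemize}
\item[a)] $n_y=n_x$, every $(A_i,B_i)$ is controllable, and $\tau>(n_x+1)n_u+2n_x$;
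\item[b)] every $(A_i,B_i)$ is stabilizable, every $([I_{n_y}\ 0],A_i)$ is observable, and $\tau$ exceeds a threshold that depends on the modes and on $N$.
\end{itemize}
\end{lemma}

\begin{definition}[ISpS, \citealp{jiang}]
The closed loop is ISpS if there are $\alpha\in\mathcal{KL}$, $\beta\in\mathcal K$ and $c_0\ge0$ such that
\begin{equation}\label{eq:isps}
\|x(k)\|\le\alpha(\|x(0)\|,k)+\beta(\|d_k\|_\infty)+c_0,\qquad k\in\N,
\end{equation}
for all $x(0)$, all $(\tau,N)$-slow $\sigma$ and all bounded $d$.
\end{definition}

\begin{problem}\label{prob}
Find one controller that renders every plant satisfying Assumptions \ref{as:plant}--\ref{as:comp} ISpS, with an ultimate bound on $y$ close to $\gamma^*\|d\|_\infty$.
\end{problem}

\section{Gain-optimal Data-driven Switched Control}

A search-based solution of Problem \ref{prob} has to answer three questions. i) How can plants with unknown order, mode set and dwell time be covered by finitely many tests at each performance level? ii) Why does the search stop before it passes the right level, whatever the initial state? iii) How much do the failed tests cost? The three subsections treat them in turn.

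\subsection{Data-driven controller}

Fix $\delta>0$ and a nondecreasing unbounded function $\varphi:\N_+\to\N_+$.

A \emph{hypothesis} is a tuple $h=(G,R,n,\hat N,\mathcal F)$. Its first four entries are positive integers with $n\ge n_y$ and $G\ge\max\{n,n_u,\hat N\}$. They determine $Q=GR$ and the finite sets
\[
X=\{\xi\in G^{-1}\mathbb Z^{n}:\|\xi\|\le Q\},\qquad
U=\{\nu\in G^{-1}\mathbb Z^{n_u}:\|\nu\|\le Q\}.
\]
The last entry $\mathcal F$ is a nonempty set of maps from $X\times U$ to subsets of $X\cup\{\bot\}$. Each map lists the possible transitions of a quantized mode, and the symbol $\bot$ stands for overflow. The \emph{weight} of $h$ is
\begin{equation}\label{eq:weight}
w(h)=\frac{R+1}{G}+\varphi(G).
\end{equation}
The first term is the ultimate bound that $h$ promises, in units of $\delta$, and the second penalizes complexity. A bound on $w(h)$ bounds $G$ and then $R$, so only finitely many hypotheses lie below any given weight. Fix a list of all hypotheses in order of nondecreasing weight.

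A \emph{strategy} $\pi$ for $h$ maps finite sequences in $\R^{n_y}$ to $U$. For $\theta\in\N_+\cup\{\infty\}$, a \emph{$\theta$-run} of $\pi$ is a finite or infinite sequence with
\[
\xi(0)=0,\qquad \xi(t+1)\in F_t(\xi(t),\nu(t)),\qquad \nu(t)=\pi(\eta(0),\dots,\eta(t)),
\]
where $\eta(t)=[I_{n_y}\ 0]\xi(t)$ and $(F_t)$ is a $(\theta,\hat N)$-slow sequence in $\mathcal F$. A run stops if it reaches $\bot$. We call $\eta$ the \emph{observation} of the run, and an index with $\|\eta(t)\|>R$ a \emph{violation}.

The hypothesis is \emph{$\theta$-feasible} if it has a strategy for which no $\theta$-run reaches $\bot$ and every infinite $\theta$-run has finitely many violations. This property involves only finite objects and does not refer to the plant. The following lemma is proved in Appendix \ref{app:game}.

\begin{lemma}\label{lem:game}
It is decidable whether $h$ is $\theta$-feasible. If it is, one can compute a strategy $\pi_{h,\theta}$ and an integer $b_{h,\theta}$ such that every $\theta$-run of $\pi_{h,\theta}$ avoids $\bot$ and has at most $b_{h,\theta}$ violations.
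\end{lemma}

For a $\theta$-feasible $h$, the \emph{trial} $(h,\theta)$ applies this strategy to the plant through a scale $s(k)$. If the trial starts at time $k_0$, it sets $u(k)=0$ for $k_0\le k<k_1:=k_0+G$, and then initializes
\begin{equation}\label{eq:init}
s(k_1)=\max\Big\{\delta R,\ G\max_{k_0<j\le k_1}\|y(j)\|\Big\},\qquad \eta(0)=0 .
\end{equation}
For $k=k_1+t$ with $t\ge0$, it uses
\begin{equation}\label{eq:trial}
\begin{aligned}
u(k)&=s(k)\,\pi_{h,\theta}(\eta(0),\dots,\eta(t)),\\
\eta(t+1)&=q_G\big(y(k+1)/s(k)\big),\\
s(k+1)&=\max\{\delta/G,\ \lambda s(k)\},\qquad \lambda=\frac{Q+1}{Q+2}.
\end{aligned}
\end{equation}
The trial \emph{fails with index $T$} if $T$ is the first index for which $\eta(0),\dots,\eta(T)$ is not the observation of a $\theta$-run of $\pi_{h,\theta}$. The next trial then starts at time $k_1+T$. A trial that never fails continues forever.

\begin{algo}\label{alg}
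Starting at time $0$, treat the hypotheses $h$ in the listed order.
\begin{enumerate}
\item If $h$ is not $\infty$-feasible, pass to the next hypothesis. Otherwise run the trial $(h,\infty)$.
\item If that trial fails with index $T$, find the least $\theta\in\{1,\dots,T\}$ for which $h$ is $\theta$-feasible, and run the trial $(h,\theta)$.
\item If there is no such $\theta$, or if the second trial fails, pass to the next hypothesis.
\end{enumerate}
\end{algo}

Infinitely many hypotheses are $\infty$-feasible, for instance those whose only map is identically $\{0\}$. The algorithm therefore defines an input at every instant. The purpose of the first trial is to obtain an upper bound on the dwell time, so that two trials per hypothesis suffice for all values of $\tau$.

\subsection{Feasibility and termination of the search}

Fix a $(\gamma,\Gamma)$-comparator and a disturbance $d$, and write $\bar d=\|d\|_\infty$. Define
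\begin{equation}\label{eq:G}
G_*=\max\big\{n_x,\ n_u,\ N,\ \ell,\ \lceil3(1+L)\Gamma\rceil\big\}
\end{equation}
and
\[
D=G_*\bar d/\delta+1+2L,\qquad E=D+L,\qquad R_*=\lfloor\gamma E\rfloor+1,\qquad Q_*=G_*R_* .
\]
Let $X$ and $U$ be the sets determined by $(G_*,R_*,n_x)$. For $i\in\mathcal M$, define the map $F^i$ by
\begin{equation}\label{eq:F}
\begin{aligned}
\xi'\in F^i(\xi,\nu)&\iff\|\xi'-A_i\xi-B_i\nu\|\le D\qquad(\xi'\in X),\\
\bot\in F^i(\xi,\nu)&\iff\|A_i\xi+B_i\nu\|+D>Q_* .
\end{aligned}
\end{equation}
The set $\mathcal F_*=\{F^i:i\in\mathcal M\}$ is finite even when $\mathcal M$ is not. We call $h_*=(G_*,R_*,n_x,N,\mathcal F_*)$ the \emph{true hypothesis}. Since $\gamma(1+3L)+2\le3(1+L)\Gamma\le G_*$, its weight satisfies
\begin{equation}\label{eq:wstar}
w(h_*)\le\frac{\gamma E+2}{G_*}+\varphi(G_*)\le\frac{\gamma\bar d}{\delta}+1+\varphi(G_*).
\end{equation}

The next two lemmas are proved in Appendices \ref{app:feas} and \ref{app:stop}. The first converts the comparator into a strategy. The second shows that the rounding errors and the shrinking of $s(k)$ fit within the margin $D$.

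\begin{lemma}\label{lem:feas}
Under Assumptions \ref{as:plant} and \ref{as:comp}, the hypothesis $h_*$ is $\tau$-feasible and $\infty$-feasible.
\end{lemma}

\begin{lemma}\label{lem:stop}
Under Assumptions \ref{as:plant}--\ref{as:comp}, for every $x(0)$, Algorithm \ref{alg} never passes beyond $h_*$.
\end{lemma}

\subsection{Stability and gain analysis}

We first bound the closed loop in terms of the largest weight that the search reaches. The main result then follows from \eqref{eq:wstar} and Lemma \ref{lem:stop}.

\begin{theorem}\label{thm:transient}
Let Assumptions \ref{as:plant} and \ref{as:rec} hold. For every $W\in\N_+$ there are $\Phi_W\ge1$ and $\mu_W\in(0,1)$, depending only on $W,L,\ell,n_u,n_y$ and $\varphi$, with the following property. If $\|d\|_\infty\le\delta W$ and Algorithm \ref{alg} tries only hypotheses of weight at most $W$, then
\begin{equation}\label{eq:exp}
\max\{\|x(k)\|,\|u(k)\|\}\le\Phi_W\big(\mu_W^k\|x(0)\|+\delta\big),\qquad k\in\N .
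\end{equation}
Moreover, if $h$ denotes the hypothesis under trial at time $k$, then $\|y(k)\|\le\delta(w(h)-1)$ at all but at most
\begin{equation}\label{eq:count}
\Phi_W\big(1+\ln(1+\|x(0)\|/\delta)\big)
\end{equation}
instants $k$.
\end{theorem}

\begin{proof}
If a second trial of $h$ takes place, its parameter is the least finite $\theta$ for which $h$ is $\theta$-feasible, which depends on $h$ alone. Hence all trials come from a finite family determined by $W$, and each occurs at most once. Let $J$ be the size of this family, and let $\mu=\mu_W\in[1/2,1)$ be an upper bound on its values of $\lambda$. The numbers $G$, $R$, $Q$ and $b_{h,\theta}$ are bounded on the family. Below, $C_1,C_2,\ldots\ge1$ are constants with the dependence allowed in the statement.

Put $e(k)=\mu^k\|x(0)\|+\delta$. Then
\begin{equation}\label{eq:e}
e(k+1)\ge\max\{\delta,\mu e(k)\},\qquad e(k)\le2e(k+1),
\end{equation}
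and \eqref{eq:sys} gives
\begin{equation}\label{eq:step}
\|x(k+1)\|\le L\|x(k)\|+L\|u(k)\|+We(k).
\end{equation}

\emph{Step 1: Growth during one trial.}
Consider a trial that starts at $k_0$ and fails at time $k_2$, with $k_2=\infty$ if it never fails. Suppose that $\|x(k_0)\|\le a\,e(k_0)$ with $a\ge1$. Applying \eqref{eq:step} $G$ times with zero input gives $\|x(k)\|\le C_1ae(k)$ on $[k_0,k_1]$. By \eqref{eq:init}, $s(k_1)\le C_2ae(k_1)$. By \eqref{eq:trial} and \eqref{eq:e}, the inequality $s(k)\le C_2ae(k)$ then persists throughout the trial.

For $k_1\le k<k_2$ we have $\|u(k)\|\le Qs(k)$. For $k_1<k<k_2$, the vector $\eta(k-k_1)$ belongs to the observation of a run, so \eqref{eq:round} gives
\begin{equation}\label{eq:y}
\|y(k)\|\le\big(\|\eta(k-k_1)\|+1\big)s(k-1)\le(Q+1)s(k-1).
\end{equation}
Thus $\|u(k)\|$ and $\|y(k)\|$ are at most $C_3ae(k)$ on $[k_0,k_2)$.

Assumption \ref{as:rec} and \eqref{eq:e} now bound $\|x(k)\|$ by a constant multiple of $ae(k)$ for $k_0+\ell\le k<k_2$. Inequality \eqref{eq:step} covers the first $\ell$ instants of the trial and the instant $k_2$. Hence $\|x(k)\|\le C_4ae(k)$ for all finite $k\in[k_0,k_2]$.

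\emph{Step 2: Growth over all trials.}
The first trial starts with $a=1$, and there are at most $J$ trials. By Step 1, $\|x(k)\|$, $\|u(k)\|$ and, where defined, $s(k)$ are at most $C_5e(k)$ for all $k$. This proves \eqref{eq:exp}.

\emph{Step 3: Counting exceptional instants.}
In every trial $s(k_1)\le C_5(\|x(0)\|+\delta)$. Unless the trial fails earlier, the scale therefore reaches $\delta/G$ within
\[
1+\frac{\ln\big(GC_5(1+\|x(0)\|/\delta)\big)}{\ln(1/\mu)}
\]
steps and stays there. If $k_1<k<k_2$, $s(k-1)=\delta/G$, and $k-k_1$ is not a violation, then \eqref{eq:y} and \eqref{eq:weight} give
\[
\|y(k)\|\le\delta(R+1)/G\le\delta(w(h)-1).
\]
By Lemma \ref{lem:game}, at most $b_{h,\theta}$ violations occur before $k_2$. Adding the waiting times, the times needed to reach $\delta/G$, and the violations over at most $J$ trials gives \eqref{eq:count} for a suitable $\Phi_W\ge C_5$.
\end{proof}

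We can now state the main result.

\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumptions \ref{as:plant}--\ref{as:comp} and be controlled by Algorithm \ref{alg}, which depends only on $n_u$, $n_y$, $\delta$ and $\varphi$.
\begin{itemize}
\item[i)] The closed loop is ISpS with $c_0=c\delta$, where $c$ does not depend on $\delta$. The right-hand side of \eqref{eq:isps} also bounds $\|u(k)\|$.
\item[ii)] Take any $(\gamma,\Gamma)$-comparator and define $G_*$ by \eqref{eq:G}. For every $x(0)$, every $(\tau,N)$-slow $\sigma$ and every bounded $d$,
\begin{equation}\label{eq:main}
\|y(k)\|\le\gamma\|d\|_\infty+\delta\varphi(G_*)
\end{equation}
at all but finitely many instants. For any integer $W\ge\gamma\|d\|_\infty/\delta+1+\varphi(G_*)$, the number of exceptions is at most \eqref{eq:count}, and the exponential estimate \eqref{eq:exp} holds.
\item[iii)] For $\bar d>0$, let $Y_\delta(\bar d)$ be the supremum of $\limsup_k\|y(k)\|$ over all $x(0)$, all $(\tau,N)$-slow $\sigma$ and all $\|d\|_\infty\le\bar d$. Then
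\[
Y_\delta(\bar d)\ge\gamma^*\bar d,\qquad\text{and}\qquad Y_\delta(\bar d)/\bar d\to\gamma^*\quad\text{as }\delta/\bar d\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
ii) By Lemma \ref{lem:stop} and \eqref{eq:wstar}, every hypothesis that is tried has
\[
w(h)\le\gamma\|d\|_\infty/\delta+1+\varphi(G_*)\le W .
\]
Also $\|d\|_\infty\le\delta W$, because $\gamma\ge1$. Theorem \ref{thm:transient} applies, and $\delta(w(h)-1)$ is at most the right-hand side of \eqref{eq:main}.

i) Fix a comparator, and put $W(r)=\lceil\gamma r+1+\varphi(G_*)\rceil$ for $r\ge0$. This function takes finitely many values on bounded intervals. Hence there are continuous nondecreasing functions $\Phi$ and $\mu$, independent of $\delta$, with $\Phi(r)\ge\Phi_{W(r)}$ and $\mu_{W(r)}\le\mu(r)<1$.

Setting $d(j)=0$ for $j\ge k$ changes neither $x(k)$ nor $u(k)$. Therefore \eqref{eq:exp} gives
\[
\max\{\|x(k)\|,\|u(k)\|\}\le\Phi(r)\mu(r)^k\|x(0)\|+\delta\Phi(r),\qquad r=\|d_k\|_\infty/\delta .
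\]
Let $\alpha(a,k)=a\Phi(a/\delta)\mu(a/\delta)^k$, which is of class $\mathcal{KL}$. The first term above is at most $\alpha(\|x(0)\|,k)$ if $\|d_k\|_\infty\le\|x(0)\|$, and at most $\Phi(r)\|d_k\|_\infty$ otherwise. So \eqref{eq:isps} holds with the class-$\mathcal K$ function $\beta(a)=(a+\delta)\Phi(a/\delta)-\delta\Phi(0)$ and with $c_0=\delta\Phi(0)$.

iii) Rescale all signals by $1/\bar d$. By i), Algorithm \ref{alg} then becomes a comparator with asymptotic gain $Y_\delta(\bar d)/\bar d$, which proves the lower bound. Given $\varepsilon>0$, choose a comparator with $\gamma<\gamma^*+\varepsilon$. Part ii) gives $Y_\delta(\bar d)/\bar d\le\gamma^*+\varepsilon+\varphi(G_*)\delta/\bar d$, and $G_*$ depends on neither $\delta$ nor $\bar d$.
\end{proof}

\begin{remark}[Relative to \citealp{liu}]\label{rem:liu}
That paper has $y=x$, finitely many controllable modes and $N=1$. Its standing assumptions include $\tau>2P-1$, where $P=(n_x+1)n_u+n_x$. Since $2P-1\ge P+n_x$, Lemma \ref{lem:exist}a) applies. Theorem \ref{thm:main} therefore gives ISpS in their setting, without their additional conditions $\bar d<\delta_{d,2}$ and $\tau\ge\bar\tau$, without offline data, and without plant-dependent tuning.

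If a noise bound $\bar d>0$ is known, as it is there, the choice $\delta=\varepsilon\bar d$ gives
\[
\limsup_k\|x(k)\|\le\big(\gamma+\varepsilon\varphi(G_*)\big)\bar d
\]
for every comparator, and the constants in \eqref{eq:exp} can be taken independent of $\bar d$.

Their SDP is a regularized linear quadratic design, and such a design can be far from gain-optimal even with an exact model. For $x(k+1)=x(k)+bu(k)+d(k)$ with $b\neq0$, the unit-weight regulator has pole $1/(1+b^2p)$, where $p>0$ solves $b^2p^2=1+b^2p$. Its asymptotic gain is $p>1/|b|$, whereas $\gamma^*=1$.
\end{remark}

\begin{remark}[Cost]
The controller of \citet{liu} solves small SDPs and can be run in practice. Algorithm \ref{alg} is a different controller, and we make no such claim for it. For computable $\varphi$, each of its steps needs only finitely many operations. However, the number of hypotheses with given $G$ and $R$ is doubly exponential in the number of lattice points, and $\Phi_W$ and $\beta$ are correspondingly large.
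\end{remark}

\section{Scalar Examples}

The bound \eqref{eq:main} allows finitely many exceptions and has a plant-dependent offset. Two examples show that neither feature can be removed. Both take $n_x=n_y=n_u=1$ and use the plant
\begin{equation}\label{eq:P0}
x(k+1)=u(k)+d(k).
\end{equation}
Here $u=0$ is a $(1,1)$-comparator, so $\gamma^*=1$. In each example the disturbance makes \eqref{eq:P0} imitate another plant.

\subsection{The transient gain cannot be linear}

\citet{ho26} shows that the minimax peak over a class of scalar plants grows with the size of the class. The following related statement concerns the fixed plant \eqref{eq:P0}.

\begin{theorem}\label{thm:nolinear}
Suppose that a controller keeps the state of $x(k+1)=ax(k)+u(k)+d(k)$, $x(0)=0$, bounded for every $a\in\R$ and every bounded $d$. Then on the plant \eqref{eq:P0} it does not satisfy \eqref{eq:isps} with a linear function $\beta$.
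\end{theorem}

\begin{proof}
Assume that \eqref{eq:isps} holds on \eqref{eq:P0} with $\beta(r)=gr$. Take any sequence $x(0)=0,x(1),\dots,x(k)$, and let $u(0),\dots,u(k)$ be the responses of the controller. Plant \eqref{eq:P0} produces this sequence under $d(j)=x(j+1)-u(j)$ for $j<k$, and $d(k)=0$ then gives $x(k+1)=u(k)$. Hence $|u(0)|\le c_0$ and
\[
|u(k)|\le(2g+1)m_k,\qquad m_k=\max\Big\{c_0,\ \max_{j\le k}|x(j)|,\ \max_{j<k}|u(j)|\Big\}.
\]
This is a property of the controller, so it holds on every plant.

Take $a=4g+3$, choose $d(0)$ so that $x(1)=c_0+1$, and let $d$ vanish afterwards. Then $m_1=|x(1)|$. If $m_k=|x(k)|$, then $|x(k+1)|\ge(2g+2)|x(k)|\ge|u(k)|$, so $m_{k+1}=|x(k+1)|$. The state diverges, which is a contradiction.
\end{proof}

\subsection{The offset must depend on the plant}

\begin{theorem}\label{thm:offset}
Fix an integer $\tau\ge5$ and $c>0$. Suppose that a controller achieves $\limsup_k|x(k)|\le c$ for $d=0$, for every scalar plant with finitely many controllable modes, every initial state, and every switching signal that is $(\tau,N)$-slow for some $N$. Then for each $\bar d>6c$ there are an initial state and a disturbance with $\|d\|_\infty\le\bar d$ for which the plant \eqref{eq:P0} has
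\[
\limsup_k|x(k)|\ge2\bar d-6c .
\]
\end{theorem}

\begin{proof}
Put $r=6c/5$, $b=2r/(9\tau\bar d)$ and $x(0)=r$, and divide time into blocks of $\tau$ steps. Call step $k$ a \emph{hit} if $|u(k)|>\bar d-5r$. At a hit choose $d(k)=\bar d\operatorname{sign}u(k)$, so that $|x(k+1)|>2\bar d-6c$.

At any other step, every value $x(k+1)\in(0,5r]$ can be produced with $|d(k)|\le\bar d$. If the current block began with a state in $[r,4r]$ and has had no hit, produce
\begin{equation}\label{eq:imitate}
x(k+1)=ax(k)+bu(k),
\end{equation}
where $a=(3/2)^{1/\tau}$ if the block began in $[r,2r]$, and $a=(2/3)^{1/\tau}$ otherwise. In all remaining cases produce $x(k+1)=r$.

Within a block, the free response of \eqref{eq:imitate} stays in $[r,4r]$ and ends in $[4r/3,3r]$. The forced response has size at most $\tfrac32\tau b\bar d=r/3$. Hence the prescribed values lie in $(0,5r]$, and every block without a hit ends in $[r,4r]$.

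Suppose that there are only finitely many hits. Then \eqref{eq:imitate} holds from some block onward, and $\limsup_k|x(k)|\ge r>c$. The state never vanishes, so each earlier step is a noise-free step of the controllable mode $\big((x(k+1)-u(k))/x(k),\,1\big)$. The whole sequence is thus a noise-free closed-loop trajectory of a plant with finitely many controllable modes. All but finitely many of its switches occur at multiples of $\tau$, so its switching signal is $(\tau,N)$-slow for some $N$. This contradicts the assumption on the controller. There are therefore infinitely many hits.
\end{proof}

By Lemma \ref{lem:exist}a), every plant in Theorem \ref{thm:offset} satisfies Assumptions \ref{as:plant}--\ref{as:comp}. If some controller achieved \eqref{eq:main} with a bounded $\varphi$, it would meet the condition of that theorem with $c=\delta\sup\varphi$. It would also give $\limsup_k|x(k)|\le\bar d+c$ on \eqref{eq:P0}, which is impossible for $\bar d>7c$. So, for nondecreasing $\varphi:\N_+\to\N_+$, one controller can achieve \eqref{eq:main} on all these plants if and only if $\varphi$ is unbounded.

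\section{Conclusions}

For switched linear systems with a bounded mode set and a reconstructible state, one data-driven controller achieves ISpS whenever a model-based controller can keep the state and input bounded. It matches the asymptotic noise gain of every such controller up to an offset, which can be made arbitrarily small for each plant but not uniformly over all plants. Whether the same gain can be reached with efficient computation and moderate transients remains open.

\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:exist}}\label{app:exist}

Consider blocks of $H<\tau$ consecutive instants. If $\sigma$ is nonconstant on each of $m$ consecutive blocks, then $m\le N+mH/\tau$, that is,
\begin{equation}\label{eq:blocks}
m\le N\tau/(\tau-H).
\end{equation}

\emph{Case a).} Assumption \ref{as:rec} holds with $\ell=1$. Let $P=(n_x+1)n_u+n_x$ and $H=P+n_x<\tau$. For $0\le t<P$, let $p(t)$ be the $j$th unit vector if $t=j(n_x+1)-1$ with $1\le j\le n_u$, and zero otherwise. The Hankel matrix of $p$ of depth $n_x+1$ is a permutation matrix, so $p$ is persistently exciting of that order.

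Let $Z_i(x)$ be the matrix whose $P$ columns are the stacked states and inputs of mode $i$, started at $x$ with input $p$ and no noise. For a controllable system and an input that is persistently exciting of order $n_x+1$, this matrix has full row rank for every initial state \citep[Corollary 2]{willems}. Write $\Theta_i=[A_i\ B_i]$. If $\Theta_j\ne\Theta_i$, the affine map $x\mapsto(\Theta_i-\Theta_j)Z_i(x)$ never vanishes. Its range is closed, so its norm is at least some $\varepsilon>0$, uniformly in $x$ and in the finitely many pairs $(i,j)$.

The comparator works in blocks of length $H$. It first applies $a\,p(t)$ for $P$ steps, with a constant $a>0$, and records the state-input matrix $Z$ and the matrix $X_+$ of successor states. It then picks $j$ minimizing $\|X_+-\Theta_jZ\|$. For the last $n_x$ steps it applies $u=K_jx$, where $(A_j+B_jK_j)^{n_x}=0$.

Suppose that $\sigma=i$ throughout a block that starts at $x$, and that $\|d\|_\infty\le1$. Then $Z-aZ_i(x/a)$ is bounded independently of $a$ and $x$. The residual is at most $\sqrt P$ for $j=i$, and at least $a\varepsilon-C$ for $\Theta_j\ne\Theta_i$, with $C$ independent of $a$ and $x$. For a fixed large $a$ the correct matrices are therefore selected, and the state at the end of the block is bounded independently of $x$.

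In an arbitrary block, all states and inputs are at most a constant times $1+\|x\|$. By \eqref{eq:blocks}, blocks with constant mode recur with bounded gaps. Hence $x$ and $u$ are uniformly bounded when $x(0)=0$.

\emph{Case b).} Apply \eqref{eq:blocks} with $H=n_x$ and $\tau=n_x+1$. Every window of a certain fixed length then contains $n_x$ consecutive instants with constant mode. By observability, the state at the first of them is a linear function of $y$, $u$ and $d$ on these instants. Propagating it to the end of the window gives Assumption \ref{as:rec}. The resulting $\ell$ serves for all $\tau>n_x$.

The comparator guesses the modes in cyclic order. When it adopts the guess $i$ at time $t$, it starts a stabilizing observer-based linear controller for mode $i$ from zero internal state. It rejects the guess, and adopts the next one, as soon as the data since time $t$ cannot be produced by mode $i$ from any initial state with noise bounded by $1$.

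We claim that, for $\|d\|_\infty\le1$, there are $c\ge1$ and $\rho\in(0,1)$, independent of $\tau>n_x$, such that
\begin{equation}\label{eq:guess}
\|x(k)\|\le c\big(\rho^{k-t}\|x(t)\|+1\big)
\end{equation}
from adoption to rejection inclusive, with the same bound on $u(k)$ before rejection.

For $k\le t+\ell$, only a bounded number of linear steps is involved, so the claim holds. Suppose that the guess survives at time $k\ge t+\ell$, and take a trajectory $\tilde x$ of mode $i$ that explains the data up to $k$. Assumption \ref{as:rec} bounds $\tilde x(t+\ell)$ by a constant times $1+\|x(t)\|$, and the internal state of the controller obeys such a bound too. The loop formed by mode $i$ and its controller is exponentially stable, so $y$ and $u$ satisfy a bound of the form \eqref{eq:guess} on $[t,k]$. Assumption \ref{as:rec} transfers it to $x(k)$, and one further step of \eqref{eq:sys} covers the rejection time. This proves the claim.

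While $\sigma$ is constant there are at most $|\mathcal M|$ rejections, since the correct guess is kept once it is adopted within that stretch. The number $r(t,k)$ of rejections in $[t,k]$ is thus at most $|\mathcal M|(N+1+(k-t)/\tau)$. Chaining \eqref{eq:guess} from $x(0)=0$ gives
\[
\|x(k)\|\le c+c\sum_t c^{\,r(t,k)}\rho^{k-t},
\]
where $t$ runs over the rejection times up to $k$. If $c^{|\mathcal M|/\tau}\rho<1$, the sum is dominated by a convergent geometric series. Hence $x$ and $u$ are uniformly bounded. \qed

\subsection{Proof of Lemma \ref{lem:game}}\label{app:game}

Slowness can be checked with a bounded counter. For finite $\theta$, let $c(0)=0$ and
\[
c(t)=\max\{c(t-1)-1,0\}+\theta\,\mathbf 1[F_t\ne F_{t-1}].
\]
By induction, $c(t)$ is the maximum over $t'\le t$ of $\theta m(t',t)-(t-t')$, where $m(t',t)$ counts the switching instants in $[t',t]$. So $(F_t)$ is $(\theta,\hat N)$-slow exactly when $c(t)\le\hat N\theta$ for all $t$. For $\theta=\infty$, count the switches up to $\hat N$ instead.

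A \emph{configuration} consists of a point of $X$, the last map used (if any), and an admissible counter value. There are finitely many configurations. The \emph{belief} after a history of inputs and observations is the set of configurations compatible with that history. It is determined by the previous belief, the input and the new observation. This is the subset construction of \citet{reif}.

Define a finite game on the nonempty beliefs. The controller chooses $\nu\in U$. If some configuration in the belief has an admissible transition to $\bot$ under $\nu$, the play moves to an absorbing bad vertex. Otherwise the opponent chooses an observation that leads to a nonempty belief. If there is none, the play moves to an absorbing good vertex. A belief is bad if its observation has norm greater than $R$.

Every finite path through beliefs is the observation of a finite run. By K\"onig's lemma, every infinite path through beliefs is the observation of an infinite run. Conversely, runs induce plays of the game. Hence $h$ is $\theta$-feasible exactly when the controller wins this co-B\"uchi game from the initial belief.

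Lemma \ref{lem:cobuchi} decides this and supplies a positional winning strategy, which defines $\pi_{h,\theta}$. Under that strategy no play visits a bad belief twice, since the opponent could otherwise repeat the cycle forever. We may therefore take $b_{h,\theta}$ to be the number of beliefs. \qed

\subsection{Proof of Lemma \ref{lem:feas}}\label{app:feas}

Let $\kappa$ be the comparator. Since $G_*\ge\Gamma$ and $R_*\ge E$, we have $Q_*\ge\Gamma E$. Put
\[
v(t)=E\,\kappa\big(\eta(0)/E,\dots,\eta(t)/E\big).
\]
Let the strategy choose $\nu(t)=q_{G_*}(v(t))$ if $\|v(t)\|\le Q_*$, and $\nu(t)=0$ otherwise. For each $F\in\mathcal F_*$, fix one mode $i(F)$ with $F^{i(F)}=F$. Along a $\tau$-run, the sequence $i(F_t)$ is then $(\tau,N)$-slow.

We show by induction that $\xi(0)/E,\dots,\xi(t)/E$ is a trajectory of \eqref{eq:sys} under $\kappa$, with these modes and with disturbances of norm at most $1$. This is true for $t=0$. Suppose that it holds for $t$, and let $(A,B)$ be the matrices of the mode $i(F_t)$.

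The trajectory can be continued in this mode with an arbitrary unit disturbance at time $t$. Definition \ref{def:comp} therefore gives
\[
\|v(t)\|\le\Gamma E\le Q_*,\qquad \|A\xi(t)+Bv(t)\|+E\le\Gamma E\le Q_* .
\]
The first inequality and \eqref{eq:round} give $\|B(\nu(t)-v(t))\|\le L$. The second then gives $\|A\xi(t)+B\nu(t)\|+D\le Q_*$, so $\bot\notin F_t(\xi(t),\nu(t))$. Every successor allowed by \eqref{eq:F} satisfies
\[
\|\xi(t+1)-A\xi(t)-Bv(t)\|\le D+L=E,
\]
which completes the induction.

Along an infinite run it follows that $\limsup_t\|\eta(t)\|\le\gamma E<R_*$, so there are finitely many violations. Thus $h_*$ is $\tau$-feasible. Every $\infty$-run is a $\tau$-run, so $h_*$ is also $\infty$-feasible. \qed

\subsection{Proof of Lemma \ref{lem:stop}}\label{app:stop}

Consider a trial $(h_*,\theta)$, and omit the stars on $G$, $R$ and $Q$. With $k=k_1+t$, define
\[
F_t=F^{\sigma(k)},\qquad \xi(0)=0,\qquad \xi(t+1)=q_G\big(x(k+1)/s(k)\big).
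\]
Rounding acts coordinatewise, so the first $n_y$ coordinates of $\xi(t)$ form the vector $\eta(t)$ computed by the trial. We claim that, as long as $F_0,\dots,F_{t-1}$ is $(\theta,N)$-slow, the sequence $\xi(0),\dots,\xi(t)$ is a $\theta$-run of $\pi_{h_*,\theta}$ and
\begin{equation}\label{eq:track}
\|x(k)/s(k)-\xi(t)\|\le2 .
\end{equation}

For $t=0$, the input has been zero for $G\ge\ell$ steps, and $\ell\bar d\le G\bar d\le\delta D\le\delta R$. Assumption \ref{as:rec} and \eqref{eq:init} give $\|x(k_1)\|\le s(k_1)$, which implies \eqref{eq:track}.

Suppose that the claim holds for $t$ and that $F_0,\dots,F_t$ is $(\theta,N)$-slow. Write $(A,B)$ for the matrices of mode $\sigma(k)$. Dividing \eqref{eq:sys} by $s(k)\ge\delta/G$ and using \eqref{eq:round} and \eqref{eq:track}, we obtain
\[
\|\xi(t+1)-A\xi(t)-B\nu(t)\|\le1+2L+G\bar d/\delta=D .
\]
No $\theta$-run of $\pi_{h_*,\theta}$ reaches $\bot$, so $\|A\xi(t)+B\nu(t)\|+D\le Q$ by \eqref{eq:F}. Hence $\xi(t+1)\in X$ and $\xi(t+1)\in F_t(\xi(t),\nu(t))$.

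Furthermore, $\|x(k+1)/s(k)\|\le Q+1$ and $1\le s(k)/s(k+1)\le1+1/(Q+1)$. Therefore
\[
\Big\|\frac{x(k+1)}{s(k+1)}-\xi(t+1)\Big\|\le1+\Big(\frac{s(k)}{s(k+1)}-1\Big)(Q+1)\le2 ,
\]
which proves the claim. In particular, the trial can fail with index $T$ only if $F_0,\dots,F_{T-1}$ is not $(\theta,N)$-slow.

Now suppose that Algorithm \ref{alg} reaches $h_*$. By Lemma \ref{lem:feas} it runs the trial $(h_*,\infty)$. If this trial fails with index $T$, then $F_0,\dots,F_{T-1}$ has at least $N+1$ switches. That sequence is $(\tau,N)$-slow, so $N+1\le N+T/\tau$, that is, $\tau\le T$.

Since $h_*$ is $\tau$-feasible, the algorithm then starts a second trial with some $\theta\le\tau$. Every $(\tau,N)$-slow sequence is $(\theta,N)$-slow, so this trial never fails. \qed

\end{document}
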